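\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LL}{\mathbb L}
\newcommand{\bY}{\mathbf Y}
\newcommand{\oY}{\overline{\mathbf Y}}
\newcommand{\bv}{\mathbf v}
\newcommand{\tP}{\widetilde P}
\newcommand{\tH}{\widetilde H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{\textbf{A Bayesian Nonparametric Test of Multivariate Normality with Limit Theory Uniform in the Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of Al-Labadi, Fazeli Asl and Saberi assesses $m$-variate normality through the Anderson--Darling distance between the chi-square law and a Dirichlet process fitted to $n$ squared Mahalanobis distances. Its theoretical basis is a consistency statement for fixed $m$. Here the chi-square law is replaced by the exact beta law, and the null behavior of the posterior distance is determined uniformly over $1\le m\le n-2$, the whole range in which the distances carry information. The posterior distance has mean at most $4/(n+1)$ and obeys a Bernstein--von Mises theorem. The empirical process at its center is Gaussian up to an error $O(n^{-1/2}\log n)$ in a smooth metric, with an absolute constant. The limit under local alternatives is found in the same range. For the original test, consistency holds if and only if $m=o(n)$, and the rate $1/n$ holds if and only if $m=O(\sqrt n)$. The proofs rest on a central limit theorem for sums over the vertices of a randomly rotated regular simplex.

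\vspace{9pt}\noindent\textsc{Keywords:} Anderson--Darling distance, Bernstein--von Mises theorem, Dirichlet process, High dimension, Mahalanobis distance, Relative belief.
\end{abstract}

\section{Introduction}

Normal models are often fitted to data whose dimension $m$ is not small compared with the sample size $n$. Given independent observations $\bY_1,\ldots,\bY_n$ from a distribution on $\mathbb R^m$, one then wants to check the hypothesis $\mathcal H_0$ that this distribution is nonsingular normal. A standard device is to examine the squared sample Mahalanobis distances. They are dependent, because they share an estimated covariance matrix, and that estimate is inconsistent when $m$ is comparable to $n$.

Wilks \cite{Wilks} showed that each squared distance has a scaled beta law, and Small \cite{Small} used this law for plotting. For fixed $m$, Koziol \cite{Koziol} found the weak limit of the empirical process of the distances, and Paulson et al.\ \cite{Paulson} studied the associated Anderson--Darling statistic. Ebner and Henze \cite{EH} survey the fixed-dimensional theory of invariant tests. For $m$ proportional to $n$, Holgersson and Dai \cite{HD} proved central limit theorems for a single distance. Chen and Xia \cite{CX} and Bing and Latremouille \cite{BL} gave high-dimensional tests based on other statistics, namely nearest neighbors and Euclidean radii. Shimizu and Iwashita \cite{SI} obtained an exact null distribution by multiplying the scaled residuals by an auxiliary random matrix. We know of no earlier limit theorem for the empirical process of the Mahalanobis distances that is uniform in the dimension.

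On the Bayesian side, Tokdar and Martin \cite{TM} use a Dirichlet process mixture as the alternative, and \cite{AFS2} uses a Gaussian copula. Our starting point is the test of Al-Labadi, Fazeli Asl and Saberi \cite{AFS}, which follows the model checking scheme of Al-Labadi and Evans \cite{AE}. It gives the law of the squared distances a Dirichlet process prior centered at $F_{(m)}$, the chi-square cdf with $m$ degrees of freedom. The main asymptotic result, Lemma 5 of \cite{AFS}, states for fixed $m$ that the posterior Anderson--Darling distance to $F_{(m)}$ tends to zero under $\mathcal H_0$, and stays away from zero when the distances have another limit law. We strengthen it in three ways.
\begin{enumerate}
\item With the beta law as center, Theorem \ref{null} gives almost sure consistency, the exact rate and the limiting posterior law, uniformly over $1\le m\le n-2$. The range cannot be enlarged: all distances are equal when $m=n-1$, and they are undefined when $m\ge n$.
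\item With the chi-square center, Theorem \ref{chi} gives the exact ranges of dimension in which consistency and the rate survive.
\item Theorem \ref{alt} treats alternatives at distance $n^{-1/2}$ in every dimension, and a class of high-dimensional elliptical alternatives without moment assumptions.
\end{enumerate}
The argument for the null case in \cite{AFS} involves $\int dF_{(m)}/\{F_{(m)}(1-F_{(m)})\}$, which is infinite. We do not rely on it, and Theorem \ref{chi} contains a proof of that case.

Our main tool is Lemma \ref{simplex}. Its variance computation follows the spherical harmonic method of Goldstein et al.\ \cite{GLTZ}, who proved a law of large numbers for a random orthonormal basis; see also Klartag and Regev \cite{KR}. The new step turns the exact variance into a martingale approximation with a logarithmic error, and hence into a central limit theorem. No smoothness of the summand is needed.

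Sections 2 and 3 recall relative belief ratios and the Dirichlet process. Section 4 develops the required facts about the two distances. Section 5 contains the main results, Section 6 the algorithm, and Section 7 some examples. Section 8 concludes, and the longer proofs are collected in the appendices. Throughout, $C$ denotes a positive constant, absolute unless stated otherwise, and $\Phi$ and $\varphi$ are the standard normal cdf and density.

\section{Relative belief inferences}

The relative belief ratio of an event is its posterior probability divided by its prior probability \cite{Evans}. A value above one is evidence for the event, and a value below one is evidence against it. Let $D\ge0$ be the distance from an unknown distribution to the hypothesized one. The algorithms of \cite{AE,AFS} assess $D=0$ through the event $\{D\le q\}$, where $q$ is the prior quantile of $D$ of a fixed order $p_0\in(0,1)$, typically $0.05$. Accordingly, we study
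\begin{equation}\label{RB}
RB=p_0^{-1}\,\Pi(D\le q\mid\text{data}),
\end{equation}
which takes values in $[0,1/p_0]$.

\section{Dirichlet process}

Distributions on the line are identified with their cdf's. Let $P\sim DP(a,K)$ be a Dirichlet process with concentration $a>0$ and base measure $K$ \cite{Ferguson}. Given data $d=(d_1,\ldots,d_n)$ with empirical cdf $F_n$, the posterior process is
\begin{equation}\label{post}
P_d\sim DP(a+n,H_d),\qquad H_d=(1-\omega)K+\omega F_n,\qquad \omega=\frac n{a+n}.
\end{equation}
As in \cite{AFS}, this update is applied to the squared distances. Their dependence is accounted for in our analysis of it.

Write $\iota(u)=u$, and let $\mathbb D_c\sim DP(c,\iota)$ on $[0,1]$. Then $\mathbb D_c\circ H\sim DP(c,H)$ for every cdf $H$. With $w=u(1-u)$, the moments of the beta law give
\begin{equation}\label{mom}
E(\mathbb D_c(u)-u)^2=\frac w{c+1},\qquad
E(\mathbb D_c(u)-u)^4=\frac{3(c-6)w^2+6w}{(c+1)(c+2)(c+3)}\le\frac{2w}{c^2}.
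\end{equation}
Moreover $\mathbb D_c(u)=\Gamma_{cu}/\Gamma_c$ for a gamma process $\Gamma$. By Donsker's theorem, $\sqrt c(\mathbb D_c-\iota)$ converges weakly in the uniform norm to a Brownian bridge $B$ as $c\to\infty$. The resulting Bernstein--von Mises theorem for independent data is due to Lo \cite{Lo}.

\section{Measuring the distance}

\subsection{Anderson--Darling distance}

Let $\LL$ be the Hilbert space $L^2((0,1),du/\{u(1-u)\})$. For a continuous cdf $K$,
\[
d_{AD}(P,K)=\int\frac{(P-K)^2}{K(1-K)}\,dK=\|P\circ K^{-1}-\iota\|^2 .
\]
For $0<t<1$ define $\xi(t)\in\LL$ by $\xi(t)(u)=1\{t\le u\}-u$. Let $\ell_k$ be the orthonormal Legendre polynomials on $(0,1)$. The functions $\epsilon_k(u)=-u(1-u)\ell_k'(u)/\sqrt{k(k+1)}$, $k\ge1$, form an orthonormal basis of $\LL$ \cite{AD}, and
\begin{equation}\label{xi}
\|\xi(t)\|^2=-1-\log\{t(1-t)\},\qquad
\langle\xi(t),\epsilon_k\rangle=\frac{\ell_k(t)}{\sqrt{k(k+1)}},\qquad
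\int_0^1|\ell_k|^3\le C.
\end{equation}
The last bound follows from Bernstein's inequality $\ell_k(t)^2\le C\{t(1-t)\}^{-1/2}$ \cite[Theorem 7.3.3]{Szego}. The coordinates $\langle B,\epsilon_k\rangle$ are independent $N(0,1/\{k(k+1)\})$. Put
\[
\mathcal A(t;x)=\Pr(\|B+x\|^2\le t),\qquad x\in\LL,
\]
so that $\mathcal A(\cdot\,;0)$ is the classical Anderson--Darling limit law. Conditioning on all coordinates but the first shows that
\begin{equation}\label{anti}
|\mathcal A(t;x)-\mathcal A(t';x)|\le C|t-t'|^{1/2}\qquad\text{for all }t,t',x.
\end{equation}
For random elements of a separable Hilbert space, let $d_3(X,Z)=\sup|E\psi(X)-E\psi(Z)|$. The supremum runs over real functions $\psi$ that, together with their first three Fr\'echet derivatives, are bounded in norm by one. We write $\Var X=E\|X-EX\|^2$.

\subsection{Mahalanobis distance}

From now on $1\le m\le n-2$ and $N=n-1$. Let $\oY$ be the sample mean and $S_Y$ the sample covariance matrix with divisor $N$. Set
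\[
d_i=(\bY_i-\oY)^TS_Y^{-1}(\bY_i-\oY),\qquad b_i=nd_i/N^2 .
\]
These are affine invariant, so under $\mathcal H_0$ we take the data to be standard normal.

A \emph{random simplex} $\bv_1,\ldots,\bv_n$ is obtained by applying a Haar orthogonal matrix to $n$ unit vectors in $\mathbb R^N$ with pairwise inner products $-1/N$. Its vertices are exchangeable and uniform on the sphere $\mathbb S^{N-1}$. Let $\pi:\mathbb R^N\to\mathbb R^m$ select the first $m$ coordinates. The following representation is a form of a known one; see Iwashita and Klar \cite{IK}.

\begin{lemma}\label{rep}
For standard normal data there is, on a possibly enlarged probability space, a random simplex independent of $T=(\oY,S_Y)$ such that $\bY_i=\oY+Nn^{-1/2}S_Y^{1/2}\pi\bv_i$. In particular $b_i=|\pi\bv_i|^2$.
\end{lemma}

\begin{proof}
Let $Y$ be the $m\times n$ data matrix, and let the rows of the $N\times n$ matrix $V$ be an orthonormal basis of $\mathbf 1^\perp$. The columns of $\sqrt{n/N}\,V$ are unit vectors with inner products $-1/N$. The matrix $A=YV^T$ is standard Gaussian and independent of $\oY$, and $AA^T=NS_Y$. Its polar factor $(AA^T)^{-1/2}A$ is independent of $T$ and is distributed as the first $m$ rows of a Haar matrix. Finally, $Y-\oY\mathbf 1^T=AV$.
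\end{proof}

Thus $b_i\sim\mathrm{beta}(m/2,(N-m)/2)$ under $\mathcal H_0$. Let $G=G_{n,m}$ be the corresponding cdf of $d_i$, and put
\[
U_i=G(d_i),\qquad z_i=\frac{b_i-m/N}\sigma,\qquad \sigma^2=\frac{2m(N-m)}{N^2(N+2)}.
\]
Under $\mathcal H_0$, $U_i$ is uniform and $z_i$ has mean zero and variance one. Also $\sum_iz_i=0$.

For a map $f$ on the sphere, write $\|f\|_p=(E\|f(\bv_1)\|^p)^{1/p}$. A real spherical harmonic $g$ of degree $k$ satisfies, in every dimension \cite{Beckner},
\begin{equation}\label{hyper}
\|g\|_6\le5^{k/2}\|g\|_2 .
\end{equation}
This applies to $z_1$, which is a harmonic of degree two in $\bv_1$. The next lemma shows that the vertices behave like independent points once the harmonics of degree at most two are removed.

\begin{lemma}\label{simplex}
Let $n\ge3$, let $f$ be a square integrable map from $\mathbb S^{N-1}$ into a separable Hilbert space, and let $S_f=\sum_{i=1}^nf(\bv_i)$.
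\begin{enumerate}
\item[$i.$] For $j\le n$, $\Var\sum_{i=1}^jf(\bv_i)\le3j\Var f(\bv_1)$.
\end{enumerate}
Suppose also that $E\{p(\bv_1)f(\bv_1)\}=0$ for every real polynomial $p$ of degree at most two.
\begin{enumerate}
\item[$ii.$] $\big|E\|S_f\|^2-n\|f\|_2^2\big|\le(4n/N)\|f\|_2^2$.
\item[$iii.$] With $\Delta_i=f(\bv_i)-E\{f(\bv_i)\mid\bv_1,\ldots,\bv_{i-1}\}$,
\[
E\Big\|S_f-\sum_{i=1}^n\Delta_i\Big\|^2\le(6+24\log n)\|f\|_2^2 .
\]
\item[$iv.$] Suppose that $\|f\|_6\le A$, and that $\|\langle f,\epsilon_k\rangle\|_3\le A/k$ for all $k$ in some orthonormal basis $(\epsilon_k)$. If $Z$ is centered Gaussian with the covariance of $f(\bv_1)$, then $d_3(S_f/\sqrt n,Z)\le C_An^{-1/2}\log n$, where $C_A$ depends only on $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

To compare the beta and chi-square laws, put $Q=G\circ F_{(m)}^{-1}$, so that $d_{AD}(G,F_{(m)})=\|Q-\iota\|^2$. Define
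\[
\eta(\Phi(x))=\frac{x\varphi(x)}2,\qquad
\kappa=\|\eta\|^2\approx0.068,\qquad
J(\gamma)=d_{AD}\big(N(0,1-\gamma),N(0,1)\big).
\]
Note that $J(\gamma)>0$ for $0<\gamma\le1$, and $J(1)=2\log2-1$.

\begin{lemma}\label{bias}
\begin{enumerate}
\item[$i.$] For all $1\le m\le n-2$ we have $Q(u)\le Cu$, $1-Q(u)\le C(1-u)$ and $\|Q-\iota\|\le Cm/n$.
\item[$ii.$] If $m\to\infty$ and $m/n\to0$, then $(n/m)(Q-\iota)\to\eta$ in $\LL$.
\item[$iii.$] If $m/n\to\gamma\in(0,1]$, then $\|Q-\iota\|^2\to J(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\section{Bayesian nonparametric approach in arbitrary dimension}

Take $P\sim DP(a,K)$, where $K$ is $G$ or $F_{(m)}$, and let
\[
D=d_{AD}(P,K),\qquad D_d=d_{AD}(P_d,K).
\]
The choice $K=F_{(m)}$ gives the test of \cite{AFS}. The symbols $E$ and $\Pr$ refer to the joint law of the data and $P_d$, while $\Pi(\cdot\mid d)$ is the posterior. Limits are taken as $n\to\infty$ along \emph{arbitrary} sequences $a=a_n>0$ and $m=m_n\in\{1,\ldots,n-2\}$, unless a restriction is stated. The conclusions are therefore uniform in $a$ and $m$.

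Define the empirical process $X_n=\sqrt n(F_n\circ G^{-1}-\iota)$. With the expectation taken under $\mathcal H_0$, let $e=E\{z_1\xi(U_1)\}\in\LL$. Let $Z_{n,m}$ be the centered Gaussian element of $\LL$ with covariance function
\[
\min(u,u')-uu'-e(u)e(u').
\]
The main result describes the posterior distance under the null hypothesis.

\begin{theorem}\label{null}
Let $\mathcal H_0$ hold and let $K=G$.
\begin{enumerate}
\item[$i.$] For all $a>0$ and $1\le m\le n-2$ there is $\vartheta$ with $|\vartheta|\le4/N$ such that
\[
ED_d=\frac{1+\omega(1-\|e\|^2)(1+\vartheta)}{a+n+1}\le\frac4{a+n+1}.
\]
\item[$ii.$] $D_d\to0$ almost surely.
\item[$iii.$] In probability,
\begin{equation}\label{bvm}
\sup_t\big|\Pi\big((a+n)D_d\le t\mid d\big)-\mathcal A(t;\sqrt\omega\,X_n)\big|\longrightarrow0 .
\end{equation}
\item[$iv.$] For all $n\ge3$,
\[
\max_{1\le m\le n-2}d_3(X_n,Z_{n,m})\le\frac{C\log n}{\sqrt n}.
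\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Call $(m_n)$ \emph{regular} if $m$ is constant, or $N-m$ is constant, or both tend to infinity. Every sequence has a regular subsequence. In the three cases $z_1$ converges in law to a standardized $\chi^2_m$, to the negative of a standardized $\chi^2_{N-m}$, and to $N(0,1)$, respectively. The variances are all one, so the quantile function $\zeta$ of $z_1$ converges in $L^2(0,1)$. Now $e=\int\zeta(t)\xi(t)\,dt$, and $Z_{n,m}$ is distributed as the Wiener integral of $t\mapsto\xi(t)-\zeta(t)e$. Hence $Z_{n,m}$ has a weak limit $Z$ along a regular sequence. The sequence $X_n$ is tight, because $E\langle X_n,\epsilon_k\rangle^2\le3/k^2$ by Lemma \ref{simplex}(i). Part (iv) then shows that $X_n$ converges weakly to $Z$. For constant $m$, this limit is Koziol's process.

The chi-square center has two thresholds.

\begin{theorem}\label{chi}
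Let $\mathcal H_0$ hold and let $K=F_{(m)}$.
\begin{enumerate}
\item[$i.$] The difference $\sqrt{D_d}-\omega\|Q-\iota\|$ has second moment at most $C/(a+n)$ and tends to zero almost surely.
\item[$ii.$] Suppose that $a=O(n)$. Then $D_d\to0$, almost surely or in probability, if and only if $m=o(n)$. Also, $D_d=O_P(1/n)$ if and only if $m=O(\sqrt n)$.
\item[$iii.$] If $m/\sqrt n\to\tau<\infty$, then \eqref{bvm} holds with $X_n+\tau\eta$ in place of $X_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

We turn to alternatives. Part (i) below is the counterpart, for the beta center, of Lemma 5(iii) in \cite{AFS}. Each part also applies to nonsingular affine images of the data.

\begin{theorem}\label{alt}
Let $K=G$.
\begin{enumerate}
\item[$i.$] Let $a=O(n)$, and let $\bY_1$ have a fixed law on a fixed $\mathbb R^m$, with mean $\mu$ and nonsingular covariance $\Sigma$. If the cdf of $(\bY_1-\mu)^T\Sigma^{-1}(\bY_1-\mu)$ is not $F_{(m)}$, then $\liminf D_d>0$ almost surely.
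\item[$ii.$] Let $a=O(n)$, $m\to\infty$ and $\limsup m/n<1$. Let $\bY_1=R\theta$, where $\theta$ is uniform on $\mathbb S^{m-1}$ and $R>0$ is independent of $\theta$, with a law that may depend on $n$. If
\begin{equation}\label{spread}
\sup_x\Pr(|\sqrt m\log R-x|\le1)\to0,
\end{equation}
then $D_d\to\infty$ in probability.
\item[$iii.$] Let $a$ and $m$ be arbitrary. Let $\bY_1$ have density $1+s_n/\sqrt n$ with respect to $N_m(0,I)$, where the $s_n^2$ are uniformly integrable under $N_m(0,I)$. Put
\[
\delta_n=E_0\big[s_n(\bY_1)\{\xi(U_1)-z_1e\}\big],
\]
where $E_0$ refers to standard normal data. Then \eqref{bvm} still holds, and
\[
d_3(X_n,\,Z_{n,m}+\delta_n)\to0 .
\]
If $m/n\to1$, then $\delta_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

These results determine the behavior of the ratio \eqref{RB}. Let $c_0$ be the $p_0$-quantile of $\|B\|^2$.

\begin{corollary}\label{cor}
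Let $a\to\infty$. The following limits hold in probability.
\begin{enumerate}
\item[$i.$] If $\mathcal H_0$ holds, $K=G$ and $a=o(n)$, then $RB\to1/p_0$ for every sequence of dimensions.
\item[$ii.$] If $\mathcal H_0$ holds, $K=F_{(m)}$, $a=o(n)$ and $am^2/n^2\to\lambda\in[0,\infty]$, then $RB\to1/p_0$ when $\lambda<c_0/\kappa$, and $RB\to0$ when $\lambda>c_0/\kappa$.
\item[$iii.$] In the settings of Theorem \ref{alt}(i) and (ii), $RB\to0$.
\item[$iv.$] If $K=G$ and $\omega\to\omega_0\in(0,1)$, then $RB-p_0^{-1}\mathcal A(c_0/(1-\omega_0);\sqrt\omega X_n)\to0$, both under $\mathcal H_0$ and in the setting of Theorem \ref{alt}(iii).
\end{enumerate}
\end{corollary}

\begin{proof}
The coupling \eqref{couple} of Appendix C, applied to the prior, shows that $aD$ converges in law to $\|B\|^2$. Hence $aq\to c_0$. Part (i) follows since $E(aD_d)\to0$, and part (iii) follows since $q\to0$. Part (iv) follows from \eqref{bvm} and \eqref{anti}.

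In (ii), Theorem \ref{chi}(i) gives $\sqrt{aD_d}=\omega\sqrt a\|Q-\iota\|+o_P(1)$, so it suffices to show that $a\|Q-\iota\|^2\to\kappa\lambda$. For $\lambda=0$ use Lemma \ref{bias}(i). For $\lambda>0$ we have $m\to\infty$, and Lemma \ref{bias}(ii) or (iii) applies along each subsequence on which $m/n$ converges.
\end{proof}

\section{Computational algorithm}

The beta center adds no computational cost, since the test can be run on the uniform scale.

\medskip\noindent\textbf{Algorithm} (\emph{Relative belief test with the beta center}):
\begin{enumerate}
\item Compute $U_i$, the $\mathrm{beta}(m/2,(n-m-1)/2)$ cdf at $nd_i/(n-1)^2$, for $i=1,\ldots,n$.
\item Simulate $P\sim DP(a,\iota)$ repeatedly and compute $d_{AD}(P,\iota)$, for example by Algorithm A and Lemma 1 of \cite{AFS}. Let $\hat q$ be the empirical $p_0$-quantile.
\item Simulate the same distance under the posterior given $U_1,\ldots,U_n$.
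\item Report the fraction of posterior distances not exceeding $\hat q$, divided by $p_0$.
\end{enumerate}
Parts (i) and (iii) of Corollary \ref{cor} cover any choice with $a\to\infty$ and $a=o(n)$, such as $a=\sqrt n$.

\section{Examples}

\subsection{Normal data}

Take $a=\sqrt n$. By Corollary \ref{cor}, the chi-square version ends up giving evidence against a true normal model as soon as $\liminf m/n^{3/4}>\sqrt{c_0/\kappa}$. The beta version gives evidence for the model all the way to $m=n-2$.

Keeping $a$ fixed does not remove the problem. Markov's inequality gives $q\le\{(1-p_0)(a+1)\}^{-1}$, which is below $J(1)$ when $p_0=0.05$ and $a\ge2$. So if $m/n\to\gamma$ with $\gamma$ close enough to one, the chi-square version has $D_d\to J(\gamma)>q$ and $RB\to0$ under $\mathcal H_0$.

\subsection{Non-normal data}

For the multivariate $t$ law with $\nu\ge1$ degrees of freedom, $\log R$ contains the independent summand $-\frac12\log\chi^2_\nu$, whose density is at most $C\sqrt\nu$. Thus \eqref{spread} holds whenever $\nu=o(m)$. This includes the multivariate Cauchy law.

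For a local alternative, let $s$ be bounded and continuous, and let $s_n(y)$ be $s((|y|^2-m)/\sqrt{2m})$ minus its mean. Suppose that $m\to\infty$ and $m/n\to\gamma<1$. Under $\mathcal H_0$, identity \eqref{loo} below and the Wishart law give $b_1=V_1/(V_1+V_2)$, where $V_1=|\bY_1|^2+O_P(1)$ and $V_2\sim\chi^2_{N-m}$ is independent of $(\bY_1,V_1)$. By the delta method, $z_1$ and $(|\bY_1|^2-m)/\sqrt{2m}$ are asymptotically bivariate normal with correlation $\sqrt{1-\gamma}$. Write $s=\sum_k\hat s_k\mathrm{He}_k$ in orthonormal Hermite polynomials. Mehler's formula gives $\delta_n\to\delta$, where
\[
\delta(\Phi(x))=\sum_{k\ge2}(1-\gamma)^{k/2}\,\hat s_k\int_{-\infty}^x\mathrm{He}_k(t)\varphi(t)\,dt .
\]
This is nonzero for every nonconstant $s$. So departures of size $n^{-1/2}$ shift the limit for every $\gamma<1$, while by Theorem \ref{alt}(iii) the shift vanishes at $\gamma=1$.

Finally, the condition in Theorem \ref{alt}(i) is stronger than non-normality. Let $m\ge2$ and $\bY_1=R\theta$, where $R^2\sim\chi^2_m$ and $\theta$ is an independent, uniformly chosen signed coordinate vector. This law is not normal, but it has mean zero, identity covariance and $|\bY_1|^2\sim\chi^2_m$.

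\section{Conclusion}

When the prior is centered at the beta law, the posterior Anderson--Darling distance has the same rate and the same form of limit in every dimension $1\le m\le n-2$. With the chi-square center, the rate is lost beyond $m\asymp\sqrt n$, and consistency is lost at $m\asymp n$. Like the original procedure, the test examines only the law of the Mahalanobis distances, so it is not an omnibus test. Lemma \ref{simplex} requires no radial symmetry, and it may also be useful for statistics that involve the directions of the scaled residuals.

\begin{appendices}

\section{Proof of Lemma \ref{simplex}}

Let $r\ge2$, and let $(\bv,\bv')$ be a rotation invariant pair on $\mathbb S^{r-1}$ with inner product $t=-1/r$. By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials \cite[Chapter 2]{AH}, a harmonic $g$ of degree $k$ satisfies
\[
E\{g(\bv')\mid\bv\}=\rho_{k,r}\,g(\bv),\qquad \rho_{k,r}=E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^k ,
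\]
where $w$ is a coordinate of a uniform point of $\mathbb S^{r-2}$. We have $Ew^2=1/(r-1)$ and $Ew^4=3/(r^2-1)$. Hence $\rho_{1,r}=\rho_{2,r}=-1/r$ and $\rho_{3,r}=(3r+2)/r^3$. For $k\ge4$,
\[
|\rho_{k,r}|\le E\{t^2+(1-t^2)w^2\}^2=(3r+2)/r^3 .
\]
The numbers $\tau_{k,r}=1+r\rho_{k,r}$ therefore satisfy
\begin{equation}\label{tau}
\tau_{1,r}=\tau_{2,r}=0,\qquad|\tau_{k,r}-1|\le4/r\quad(k\ge3).
\end{equation}

To prove (i) and (ii), expand $f=\sum_kf_k$ in spherical harmonics, coordinate by coordinate. Then
\[
\Var\sum_{i=1}^jf(\bv_i)=j\sum_{k\ge1}\{1+(j-1)\rho_{k,N}\}\|f_k\|_2^2 ,
\]
and both claims follow from \eqref{tau}. Taking $j=n$ also shows that harmonics of degree one or two sum to zero over the simplex.

To prove (iii), let $\mathcal F_i=\sigma(\bv_1,\ldots,\bv_i)$ and $\Delta_i'=E(S_f\mid\mathcal F_i)-E(S_f\mid\mathcal F_{i-1})$. Fix $i\le n-2$ and put $r=n-i$. The centroid $\mathbf c$ of the $r+1$ vertices $\bv_i,\ldots,\bv_n$ is $\mathcal F_{i-1}$-measurable, because all $n$ vertices sum to zero. For $j\ge i$, the vector $\bv_j-\mathbf c$ lies in the $r$-dimensional orthogonal complement of $\bv_1,\ldots,\bv_{i-1}$. So $\bv_j=\mathbf c+t_i\bv_j'$ for a constant $t_i>0$, and, given $\mathcal F_{i-1}$, the $\bv_j'$ form a random simplex in that complement.

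Let $g_k$ be the harmonic components of $g(\bv')=f(\mathbf c+t_i\bv')$ on the smaller sphere. Then
\[
\Delta_i=\sum_{k\ge1}g_k(\bv_i'),\qquad \Delta_i'=\sum_{k\ge1}\tau_{k,r}\,g_k(\bv_i').
\]
By \eqref{tau}, each $\tau=\tau_{k,r}$ satisfies
\[
(\tau-1)^2=1-\tau^2+2\tau(\tau-1)\le1-\tau^2+24/r .
\]
The $g_k$ are orthogonal and $E\|\Delta_i\|^2\le\|f\|_2^2$, so
\begin{equation}\label{step}
E\|\Delta_i'-\Delta_i\|^2\le(1+24/r)\|f\|_2^2-E\|\Delta_i'\|^2 .
\end{equation}
The unordered pair $\{\bv_{n-1},\bv_n\}$ is determined by $\mathcal F_{n-2}$. Hence $\Delta_i'=0$ for $i=n-1,n$, and for these indices \eqref{step} holds without the term $24/r$. The $\Delta_i'-\Delta_i$ are martingale differences with sum $S_f-\sum_i\Delta_i$. By (ii), $\sum_iE\|\Delta_i'\|^2=E\|S_f\|^2\ge(n-6)\|f\|_2^2$. Summing \eqref{step} proves (iii).

To prove (iv), we use Lindeberg's replacement method. Let $M_i=n^{-1/2}\sum_{l\le i}\Delta_l$. By (iii), $d_3(S_f/\sqrt n,M_n)\le C_A\sqrt{(\log n)/n}$. Take $Z$ independent of the simplex. For a test function $\psi$, put $\psi_i(x)=E\psi(x+\sqrt{1-i/n}\,Z)$. Then
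\[
E\psi(M_n)-E\psi(Z)=\sum_{i=1}^nE\big\{\psi_i(M_{i-1}+\Delta_i/\sqrt n)-\psi_i(M_{i-1}+Z/\sqrt n)\big\}.
\]
Expand each term to second order about $M_{i-1}$. The linear terms have mean zero, and $E\|\Delta_i\|^3+E\|Z\|^3\le C_A$. With $\|\cdot\|_{\tr}$ the trace norm, we obtain
\begin{equation}\label{lind}
d_3(M_n,Z)\le\frac{C_A}{\sqrt n}+\frac1{2n}\sum_{i=1}^n\big(E\|R_i\|_{\tr}+E\|\mu_i\|^2\big),
\end{equation}
where $\mu_i=E\{f(\bv_i)\mid\mathcal F_{i-1}\}$ and $R_i=E\{(f\otimes f)(\bv_i)\mid\mathcal F_{i-1}\}-E(f\otimes f)(\bv_1)$.

Put $j=n-i+1$. For any square integrable $g$, exchangeability shows that $g(\bv_i)$ and $j^{-1}\sum_{l\ge i}g(\bv_l)$ have the same conditional mean given $\mathcal F_{i-1}$. By (i), this conditional mean has variance at most $3\|g\|_2^2/j$. Taking $g=f$ gives $E\|\mu_i\|^2\le3A^2/j$. Taking $g=\langle f,\epsilon_k\rangle f$, for which H\"older's inequality gives $\|g\|_2\le A^2/k$, we get $E\|R_i\epsilon_k\|\le\sqrt{3/j}\,A^2/k$. Let $f^{>n}$ be the projection of $f$ onto the closed span of $\{\epsilon_k:k>n\}$, so that $\|f^{>n}\|_2\le A/\sqrt n$. Then
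\[
E\|R_i\|_{\tr}\le\sum_{k\le n}E\|R_i\epsilon_k\|+2\|f\|_2\|f^{>n}\|_2\le\frac{CA^2\log n}{\sqrt j}.
\]
Substituting in \eqref{lind} proves (iv).

\section{Proof of Lemma \ref{bias}}

Put $L=N^2/n=n-2+1/n$ and $\beta=(n-m-3)/2$. The density ratio $r=dG/dF_{(m)}$ is proportional to $\exp(x/2)(1-x/L)^\beta$ on $(0,L)$ and vanishes beyond $L$. It is nondecreasing up to a point $x_0\in[m,m+2]$ and nonincreasing afterwards. Here $x_0=L-2\beta=m+1+1/n$ if $\beta\ge0$, and $x_0=L$ if $\beta=-1/2$.

For $x\le x_0$, monotonicity gives $G(x)/F_{(m)}(x)\le G(x_0)/F_{(m)}(x_0)\le1/F_{(m)}(m)$. For $x>x_0$ the final bound is trivial. In the same way, $(1-G)/(1-F_{(m)})\le1/\{1-F_{(m)}(m+2)\}$. Both $F_{(m)}(m)$ and $1-F_{(m)}(m+2)$ are positive and tend to $1/2$ as $m\to\infty$. This proves the first two bounds in (i), and these imply
\begin{equation}\label{dom}
|Q(u)-u|\le Cu(1-u).
\end{equation}

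By \eqref{dom}, the third bound needs proof only for $n\ge20$ and $m\le n/4$, in which case $\beta\ge6$. Put $t=(x-x_0)/(2\beta)$. Let $w=1-\exp\{\beta t+\beta\log(1-t)\}$ for $t<1$, and $w=1$ otherwise. Then
\[
0\le w\le\beta t^2=\frac{(x-x_0)^2}{4\beta},
\]
because $0\le-t-\log(1-t)\le t^2$ for $t\le1/2$, and $\beta t^2\ge1$ for $t>1/2$. Regard $w$ and $r$ as functions of $u\in(0,1)$ through $x=F_{(m)}^{-1}(u)$. The chi-square moments give $\bar w=\int_0^1w\le(2m+2)/(4\beta)\le1/2$ and $\|w\|_{L^4(0,1)}\le Cm/n$. Since $r$ is proportional to $1-w$,
\begin{equation}\label{Qw}
Q(u)-u=\int_0^u\frac{\bar w-w}{1-\bar w}.
\end{equation}
If $g$ has mean zero, the Cauchy--Schwarz inequality gives $(\int_0^ug)^2\le u(1-u)\int_0^1g^2$. So integration is a contraction from the mean zero functions in $L^2(0,1)$ to $\LL$. This completes (i).

To prove (ii), note that $(x-x_0)/\sqrt{2m}\to\Phi^{-1}(u)$ for each $u$. Hence $(n/m)w\to\Phi^{-1}(u)^2/2$ pointwise, and in $L^2(0,1)$ by the $L^4$ bound. Now use \eqref{Qw} and $\int_{-\infty}^x(1-y^2)\varphi(y)\,dy=x\varphi(x)$.

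To prove (iii), note that $(d_1-m)/\sqrt{2m}$ is an affine function of $z_1$ whose mean tends to $0$ and whose variance tends to $1-\gamma$. It therefore converges in law to $N(0,1-\gamma)$. So $Q(u)$ converges for almost every $u$ to the cdf of this law at $\Phi^{-1}(u)$, and \eqref{dom} permits dominated convergence.

\section{Proofs of Theorems \ref{null} and \ref{chi}}

We first treat both centers together. Put $c=a+n$, $\tP=P_d\circ K^{-1}$, $\tH=H_d\circ K^{-1}$ and $Q_K=G\circ K^{-1}$. Thus $Q_K$ is $\iota$ or $Q$, and
\[
E\tP=E\tH=\overline H,\qquad\text{where }\overline H=\iota+\omega(Q_K-\iota).
\]

\emph{Moment bounds.} By Lemma \ref{bias}(i), $E\{\tH(1-\tH)\}\le\min(\overline H,1-\overline H)\le Cu(1-u)$ at each $u$. By \eqref{mom}, the process $W_n=\sqrt c(\tP-\tH)$ then satisfies
\begin{equation}\label{W}
EW_n(u)^2+EW_n(u)^4\le Cu(1-u).
\end{equation}
Minkowski's inequality yields $(E\|W_n\|^4)^{1/2}\le C\int_0^1\{u(1-u)\}^{-1/2}du\le C$. Lemma \ref{simplex}(i) gives $\Var\tH(u)\le C\omega^2u(1-u)/n$. Since $\omega^2/n\le1/c$,
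\begin{equation}\label{L2}
E\|\tP-\overline H\|^2\le C/c .
\end{equation}

\emph{Almost sure convergence.} Define a map on the sphere by
\[
f_K(\bv_1)=\xi(K(d_1))-(Q_K-\iota)-z_1E\{z_1\xi(K(d_1))\}.
\]
It is orthogonal to $1$ and to $z_1$. It is invariant under $O(m)\times O(N-m)$, and hence so are its harmonic components. The invariant harmonics of degree at most two are spanned by $1$ and $z_1$. Therefore $f_K$ is orthogonal to all polynomials of degree at most two. By \eqref{xi}, \eqref{hyper} and Lemma \ref{bias}(i), $\|f_K\|_6\le C$.

Since $\sum_iz_i=0$, we have $\tH-\overline H=\omega S_{f_K}/n$. Burkholder's inequality gives $E\|\sum_i\Delta_i\|^4\le CE(\sum_i\|\Delta_i\|^2)^2\le Cn^2$. Combining this with Lemma \ref{simplex}(iii) and the bound on $E\|W_n\|^4$, we obtain
\[
\Pr(\|\tP-\overline H\|>\varepsilon)\le\frac C{\varepsilon^4n^2}+\frac{C\log n}{\varepsilon^2n^2}.
\]
By the Borel--Cantelli lemma,
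\begin{equation}\label{as}
\|\tP-\overline H\|\to0\quad\text{almost surely}.
\end{equation}

\emph{Coupling.} Suppose that $\tH(u)\to u$ in probability for each $u$. Write $\tP=\mathbb D_c\circ\tH$. By Skorokhod's representation, we may take $\mathbb D_c$ and $B$ independent of the data, with $\sqrt c(\mathbb D_c-\iota)\to B$ uniformly. Then $W_n(u)\to B(u)$ in probability for each $u$. By \eqref{W}, this convergence holds in $L^2$, and $E\{W_n(u)-B(u)\}^2\le Cu(1-u)$. Dominated convergence gives
\begin{equation}\label{couple}
E\|W_n-B\|^2\to0 .
\end{equation}
The same argument applies to the prior when $a\to\infty$, with $c=a$ and $\tH=\iota$.

\emph{Proof of Theorem \ref{null}.} Here $\overline H=\iota$, $f_G(\bv_1)=\xi(U_1)-z_1e$, $X_n=S_{f_G}/\sqrt n$ and $\|f_G\|_2^2=1-\|e\|^2$. By \eqref{mom},
\[
E\{\tP(u)-u\}^2=\frac{u(1-u)-\Var\tH(u)}{c+1}+\Var\tH(u)=\frac{u(1-u)+\omega EX_n(u)^2}{c+1}.
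\]
Integrating and using Lemma \ref{simplex}(ii) proves (i). Part (ii) is \eqref{as}.

To prove (iii), note that $cD_d=\|W_n+\sqrt\omega X_n\|^2$ and $E\|X_n\|^2\le3$. By \eqref{couple}, $cD_d-\|B+\sqrt\omega X_n\|^2\to0$ in probability. By Markov's inequality, the conditional probability, given the data, that this difference exceeds any fixed $\varepsilon$ in modulus tends to zero in probability. Now \eqref{anti} gives \eqref{bvm}.

To prove (iv), note that \eqref{xi} gives $|\langle e,\epsilon_k\rangle|\le1/k$, and then $\|\langle f_G,\epsilon_k\rangle\|_3\le C/k$ by \eqref{xi} and \eqref{hyper}. So Lemma \ref{simplex}(iv) applies with an absolute constant $A$.

\emph{Proof of Theorem \ref{chi}.} Part (i) follows from \eqref{L2}, \eqref{as} and the triangle inequality. Lemma \ref{bias}, applied along subsequences, shows that $\|Q-\iota\|\to0$ if and only if $m=o(n)$, and that $\sqrt n\|Q-\iota\|$ is bounded if and only if $m=O(\sqrt n)$. This proves (ii).

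For (iii), write
\[
\sqrt n(F_n\circ F_{(m)}^{-1}-\iota)=X_n\circ Q+\sqrt n(Q-\iota).
\]
The last term tends to $\tau\eta$, by Lemma \ref{bias}(i) if $\tau=0$ and by Lemma \ref{bias}(ii) if $\tau>0$. Since $Q$ is monotone, $Q(u)\to u$ for every $u$. Lemma \ref{simplex}(i) gives $E\{X_n(Q(u))-X_n(u)\}^2\le3|Q(u)-u|$. Hence $E\|X_n\circ Q-X_n\|^2\to0$ by \eqref{dom}. The proof ends as for Theorem \ref{null}(iii).

\section{Proof of Theorem \ref{alt}}

We keep the notation of Appendix C. The conditional moment bounds \eqref{mom} are valid for any data.

To prove (i), let $P_*$ be the cdf in the statement. Almost surely $(\oY,S_Y)\to(\mu,\Sigma)$, and hence $F_n\to P_*$ weakly. Choose $u\in(0,1)$ such that $F_{(m)}^{-1}(u)$ is a continuity point of $P_*$ at which $P_*\ne u$. Since $G^{-1}(u)\to F_{(m)}^{-1}(u)$ and $\omega$ is bounded away from zero, $\liminf|\tH(u)-u|>0$. By \eqref{mom} and the Borel--Cantelli lemma, $\tP(u)-\tH(u)\to0$. Finally, as in \cite{AFS}, monotonicity of $\tP$ gives $D_d\ge\frac43|\tP(u)-u|^3$.

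To prove (ii), let $\oY_{-1}$ and $W_{-1}$ be the mean and the centered sum of squares matrix of $\bY_2,\ldots,\bY_n$. The matrix is almost surely invertible. Put $|x|_*^2=x^TW_{-1}^{-1}x$. The Sherman--Morrison formula gives
\begin{equation}\label{loo}
\frac{b_1}{1-b_1}=\frac Nn\,|\bY_1-\oY_{-1}|_*^2,\qquad
\frac{N|\oY_{-1}|_*^2}{1+N|\oY_{-1}|_*^2}=\frac{\mathbf 1^T\mathsf P\mathbf 1}N,
\end{equation}
where $\mathsf P$ projects $\mathbb R^N$ onto the row space of $(\bY_2,\ldots,\bY_n)$. Multiplying the observations by independent random signs preserves their law. Hence $\mathbf 1^T\mathsf P\mathbf 1$ has mean $\tr\mathsf P=m$ and variance at most $2\tr\mathsf P^2=2m$. As $\limsup m/n<1$, it follows that $|\oY_{-1}|_*=O_P(\sqrt m/n)$.

Put $t_n^2=nm/\{N(N-m)\}$, so that $|\oY_{-1}|_*/t_n=O_P(m^{-1/2})$. Fix $M$. By \eqref{loo}, on the event $|z_1|\le M$ we have $|\bY_1-\oY_{-1}|_*/t_n=1+O(m^{-1/2})$, and therefore $R|\theta|_*/t_n=1+O_P(m^{-1/2})$. Since $R$ is independent of $|\theta|_*$, condition \eqref{spread} forces $\Pr(|z_1|\le M)\to0$.

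By Chebyshev's inequality for the beta law, $U_1\in[\varepsilon,1-\varepsilon]$ implies $|z_1|\le\varepsilon^{-1/2}$. So $F_n\circ G^{-1}$ increases by only $o_P(1)$ on $[\varepsilon,1-\varepsilon]$. With \eqref{mom}, this gives
\[
D_d\ge\omega^2\min_y\int_\varepsilon^{1-\varepsilon}\frac{(y-u)^2}{u(1-u)}\,du-o_P(1).
\]
The minimum is attained at $y=1/2$ and tends to infinity as $\varepsilon\to0$. This proves (ii).

The proof of (iii) has four steps. All expectations in it refer to standard normal data, so $Es_n(\bY_1)=0$.

\emph{Step 1: reduction to joint normality.} Since $|\langle\delta_n,\epsilon_k\rangle|\le(Es_n^2)^{1/2}/k$, the $\delta_n$ lie in a compact subset of $\LL$. It suffices to consider a regular subsequence along which $m/n\to\gamma$, $Es_n^2\to v$ and $\delta_n\to\delta$. Let $\Lambda_n=n^{-1/2}\sum_is_n(\bY_i)$. By uniform integrability, $\Lambda_n$ converges in law to $N(0,v)$, and the log likelihood ratio equals $\Lambda_n-v/2+o_P(1)$. The alternatives are thus contiguous, and \eqref{bvm} carries over.

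We will show that $(X_n,\Lambda_n)$ has a jointly Gaussian null limit with cross-covariance $\delta$. Le Cam's third lemma \cite[Section 3.10]{VW} then shows that $X_n$ converges weakly to $Z+\delta$ under the alternatives, as required. Let $h$ be a finite linear combination of the $\epsilon_k$, and put $g=\langle f_G,h\rangle$. By tightness, it is enough to prove for every real $t$ that
\begin{equation}\label{cf}
E\exp\{\mathrm i\langle X_n,h\rangle+\mathrm it\Lambda_n\}
=\exp\{-\tfrac12\|g\|_2^2-t\langle\delta_n,h\rangle\}\,E\exp(\mathrm it\Lambda_n)+o(1).
\end{equation}
Truncating $s_n$ at a high level and recentering changes $\Lambda_n$ in $L^2$, and $\delta_n$ in $\LL$, by a uniformly small amount. So we may assume that the $s_n$ are uniformly bounded. Constants below may depend on this bound, on $h$, and on the function $\psi$ introduced in Step 2.

\emph{Step 2: conditioning on $T$.} By Lemma \ref{rep}, $s_n(\bY_i)=s_T(\bv_i)$ for a bounded function $s_T$ depending on $T$. Let $s_T'$ be $s_T$ minus its harmonic components of degree at most two. By \eqref{hyper}, $\|s_T'\|_6\le C$. Harmonics of degree one and two sum to zero over the simplex, so
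\[
\Lambda_n=E(\Lambda_n\mid T)+n^{-1/2}\sum_is_T'(\bv_i).
\]
Apply Lemma \ref{simplex}(iv), conditionally on $T$, to the real function $g+ts_T'$. The left side of \eqref{cf} becomes
\[
E\exp\{\mathrm itE(\Lambda_n\mid T)-\tfrac12\|g\|_2^2-t\,c_n(T)-\tfrac12t^2\|s_T'\|_2^2\}+o(1),
\]
where $c_n(T)=E\{g(\bv_1)s_n(\bY_1)\mid T\}$ is bounded and has mean $\langle\delta_n,h\rangle$. Comparing with the same formula for $h=0$, we see that \eqref{cf} follows once $\Var c_n(T)\to0$.

The variable $g(\bv_1)$ is a polynomial in $U_1$ minus a convergent multiple of $z_1$. Also $U_1=\Psi_n(z_1)$, where the cdf $\Psi_n$ of $z_1$ converges uniformly to a continuous cdf, and $Ez_1^6$ is bounded. So for each $\varepsilon>0$ there is a fixed bounded smooth function $\psi$, with bounded derivative, such that $E\{g(\bv_1)-\psi(z_1)\}^2\le\varepsilon$ for large $n$. By exchangeability and Jensen's inequality, it now suffices to prove that
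\[
\Var V_n\to0,\qquad\text{where }V_n=\frac1n\sum_{i=1}^n\psi(z_i)s_n(\bY_i).
\]
Let $W=NS_Y$. The hat matrix $\mathsf H_{ij}=1/n+(\bY_i-\oY)^TW^{-1}(\bY_j-\oY)$ is an orthogonal projection, and $1-\mathsf H_{ii}=(N/n)(1-b_i)$.

\emph{Step 3: the case $\gamma<1$.} For $i\ne j$, differentiation gives $\nabla_{\bY_j}\mathsf H_{ii}=-2\mathsf H_{ij}W^{-1}(\bY_i-\oY)$. We use the Efron--Stein inequality and the Gaussian Poincar\'e inequality \cite[Chapter 3]{BLM}. In the variance with respect to $\bY_j$, bound the $j$th summand of $V_n$ by its supremum, and apply the Poincar\'e inequality to the sum of the others. This yields
\[
\Var V_n\le\frac Cn+\frac C{n^2\sigma^2}\,E\sum_j\Big|\sum_{i\ne j}\mathsf H_{ij}\,\psi'(z_i)s_n(\bY_i)\,W^{-1}(\bY_i-\oY)\Big|^2 .
\]
The off-diagonal part of $\mathsf H$ has operator norm at most one. Moreover $\sum_i|W^{-1}(\bY_i-\oY)|^2=\tr W^{-1}$, whose mean is $m/(N-m-1)$. Therefore
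\[
\Var V_n\le\frac Cn+\frac{Cm}{n^2\sigma^2(N-m-1)}=O\Big(\frac n{(n-m)^2}\Big)\to0 .
\]

\emph{Step 4: the case $\gamma=1$.} Let $\oY'$ be the mean of $\bY_3,\ldots,\bY_n$, and take the polar decomposition
\[
(\bY_1-\oY',\ \bY_2-\oY')=\sqrt m\,\Theta A .
\]
Here $\Theta$ has orthonormal columns $\theta_1,\theta_2$, and $A=I_2+O_P(m^{-1/2})$. Form a new sample by replacing $\bY_i$ with $\oY'+\sqrt m\,\theta_i$ for $i=1,2$, and mark its statistics by $\circ$. The vectors $\bY_j-\oY'$, $j\ge3$, are independent of $(\bY_1,\bY_2,\oY')$, and their joint law is rotation invariant. By affine invariance, $(z_1^\circ,z_2^\circ)$ is therefore independent of $(\bY_1,\bY_2)$.

The range of $I-\mathsf H$ is $\mathcal K=\{x\in\mathbb R^n:\sum_ix_i=0,\ \sum_ix_i\bY_i=0\}$, and
\[
r_i:=(1-\mathsf H_{ii})^{1/2}=\max_{0\ne x\in\mathcal K}|x_i|/|x| .
\]
Define $x^\circ$ by $(x_1^\circ,x_2^\circ)^T=A(x_1,x_2)^T$ and $x_j^\circ=x_j+(x_1+x_2-x_1^\circ-x_2^\circ)/(n-2)$ for $j\ge3$. This linear map sends $\mathcal K$ onto $\mathcal K^\circ$ and is within $O_P(m^{-1/2})$ of the identity. Its inverse has the same form, with $A^{-1}$ in place of $A$. Hence $|r_i^\circ-r_i|=O_P(m^{-1/2})(r_1+r_2)$ for $i=1,2$. Since $Er_i^2=(N-m)/n$ and $\sigma\sim\sqrt{2(N-m)}/n$,
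\[
z_i^\circ-z_i=O_P\big(\sqrt{(N-m)/m}\big)=o_P(1).
\]
By exchangeability and bounded convergence,
\[
EV_n^2=E\{\psi(z_1^\circ)\psi(z_2^\circ)\}\,Es_n(\bY_1)\,Es_n(\bY_2)+o(1)=o(1).
\]
This proves \eqref{cf} for $\gamma=1$. It also gives $EV_n\to0$, so $\langle\delta,h\rangle=0$ for every $h$ as above. Thus $\delta=0$ when $\gamma=1$, which completes the proof.

\end{appendices}

\end{document}
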